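# EMPIRICAL BAYES ESTIMATION AT EVERY PRIOR OF FINITE BAYES RISK: CRITERIA IN EXPONENTIAL FAMILIES AND A CRITICAL DIMENSION FOR LOG-CONCAVE CARRIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The component problem is squared error loss estimation of the natural parameter in a $d$-dimensional exponential family with Lebesgue carrier $h$. The prior may be any distribution on the natural parameter space whose Bayes risk is finite. We call the family *solvable* if one empirical Bayes procedure is asymptotically optimal at all these priors.

Necessary and sufficient conditions for solvability are obtained in three cases: $d=1$ with arbitrary $h$, any $d$ with $h$ of bounded support, and any $d$ with log-concave $h$. When the conditions fail, every procedure has infinite risk, at every sample size, under some fixed prior of arbitrarily small Bayes risk. This remains so if the past parameters are disclosed.

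The gamma family with unknown rate is solvable exactly when its shape is at most 2. One scale exponential observation gives a solvable family, but an independent pair with separate rates does not. For log-concave $h$ and $d\ge4$, solvability is equivalent to finiteness of the component minimax risk. This equivalence is false for each $d\le3$.

## INTRODUCTION

Yu (1970, Part I) posed the empirical Bayes problem in continuous exponential families for the class $\mathcal G$ of all priors with finite Bayes risk. His convergence theorems need further integrability conditions, which in his examples become moment conditions, and much of his effort went into weakening them. He also observed that the Normal Bayes risk is bounded over all priors. We ask whether, in the estimation problem, the further conditions can be removed altogether, so that the excess risk tends to zero throughout $\mathcal G$.

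Robbins (1964) and Deely and Zimmer (1976) gave general sufficient conditions for asymptotic optimality. Hannan and Macky (1971) treated unbounded estimands in exponential families, and Zhang (1997) the Normal family. Lin (1968), in several dimensions, and Singh (1979) obtained rates under integrability conditions. The sharp rates of Polyanskiy and Wu (2021) and Chen and Wu (2026) concern particular families and restricted classes of priors.

The closest negative results are those of Shen and Wu (2022) for the Poisson mean. They showed that a moment of order less than 1 allows infinite Bayes risk, and that a bound on the first moment does not make the minimax regret vanish. The first statement concerns priors outside $\mathcal G$, and in the second the prior may change with the sample size. We have found no published characterization of solvability on $\mathcal G$.

Chapter 1 gives a sufficient condition for solvability and constructs priors that defeat a given procedure.

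Chapter 2 makes no smoothness or shape assumption on $h$. Theorem 2.1 settles the one-parameter case, which contains all the families of Yu's Part I. At each infinite end of the parameter space, either the Fisher information must stay positive on average, or the maximal likelihood ratio must be $O(\theta^2)$. Theorem 2.2 shows that for bounded support the likelihood ratio condition alone decides the question, in every dimension.

Chapter 3 contains the main result. For log-concave $h$ with unbounded support and $d\ge2$, Theorem 3.1 shows that solvability is equivalent to a uniform lower bound on the Fisher information matrix. Corollary 3.1 gives the critical dimension.

We do not classify the carriers in $d\ge2$ that are neither log-concave nor of bounded support, and we claim no rates in the solvable cases.

**Notational Conventions.** A probability measure also denotes its expectation, and $P[Y;A]$ is the integral of $Y$ over $A$. The letters $c$ and $C$ stand for positive finite constants that may change from line to line. The Euclidean norm is $|\cdot|$.

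## CHAPTER 1. PRIORS WITH FINITE BAYES RISK

### 1.1. Exponential Families.

Let $h\ge0$ be measurable on $\mathbb R^d$ and not a.e. zero. Put

$$K(\theta)=\log\int e^{\theta\cdot x}h\,dx,\qquad \Omega=\{K<\infty\},\qquad f_\theta(x)=e^{\theta\cdot x-K(\theta)}h(x),$$

and let $P_\theta$ have density $f_\theta$. Yu's form is obtained by reversing the sign of $x$. We assume that $\Omega$ has an interior point. After translating the parameter and normalizing, we may take $0\in\operatorname{int}\Omega$ and $h=f_0$. Examples will be given in their customary parametrizations.

Let $S$ be the interior of the convex hull of the support of $P_0$, so that $P_\theta(S)=1$. Define

$$b(\theta)=\sup_{x\in S}\theta\cdot x,\qquad \Lambda(\theta)=e^{b(\theta)-K(\theta)}=\operatorname{ess\,sup}\frac{f_\theta}{f_0}\le\infty,\qquad \rho(t,t')=\int\min(f_t,f_{t'})\,dx .$$

For interior $\theta$, let $\lambda(\theta)$ be the least eigenvalue of the Fisher information $\nabla^2K(\theta)$, and put

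$$Z_\theta=\theta\cdot X-K(\theta),\qquad D(\theta)=P_\theta Z_\theta,\qquad \sigma^2(\theta)=\operatorname{Var}_\theta Z_\theta .$$

On the ray with unit direction $u$, write $k(r)=K(ru)$. Then

$$D(ru)=rk'-k,\qquad r\frac{d}{dr}D(ru)=r^2k''=\sigma^2(ru),\qquad \Big(\frac kr\Big)'=\frac{D(ru)}{r^2}. \tag{1.1}$$

If the whole ray lies in $\Omega$, both $k'$ and $k/r$ increase to $b(u)$, and therefore

$$\log\Lambda(ru)=r\int_r^\infty D(su)\,s^{-2}\,ds. \tag{1.2}$$

Let $E\subset S$ be compact. By compactness there is $c>0$ with $P_0\{u\cdot(X-x)>c\}\ge c$ for all $x\in E$ and all unit $u$. Hence

$$e^{\theta\cdot x-K(\theta)}\le Ce^{-c|\theta|}\qquad(x\in E,\ \theta\in\Omega). \tag{1.3}$$

### 1.2. The Empirical Bayes Problem.

A rule $\delta$ has risk $R(\theta,\delta)=P_\theta|\delta-\theta|^2$. For a prior $G$ on $\Omega$, let $R(G,\delta)$ be the integrated risk and $R^*(G)$ its infimum over $\delta$. Let $\mathcal G=\{G:R^*(G)<\infty\}$.

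The marginal distribution $P_G$ has density $hJ_G$, where $J_G(x)=\int e^{\theta\cdot x-K(\theta)}dG$. By (1.3), the posterior has all moments at each $x\in S$. Its mean is $\psi_G=\nabla J_G/J_G$, and

$$R(G,\delta)=R^*(G)+P_G|\delta-\psi_G|^2. \tag{1.4}$$

Let $(\theta_i,X_i)$ be i.i.d., with $\theta_i\sim G$ and $X_i\sim P_{\theta_i}$ given $\theta_i$. A procedure is a sequence of measurable functions $\psi_n(X_1,\dots,X_n;x)$. Its conditional risk given the past is $R(G,\psi_n)$, and its risk $R_n(G)$ is the expectation of this quantity.

The family is **solvable** if some procedure has $R_n(G)\to R^*(G)$ for every $G\in\mathcal G$.

It is **strongly unsolvable** if, for every procedure, even one that also uses $\theta_1,\dots,\theta_n$, and every $\varepsilon>0$, there is a discrete prior $G$ with

$$R^*(G)<\varepsilon\qquad\text{and}\qquad R(G,\psi_n)=\infty\ \text{ a.s. for every }n .$$

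### 1.3. Sufficient Conditions.

The first lemma combines two standard devices: minimum distance estimation, as in Robbins (1964), and the truncated denominator of Yu's (2.7).

**Lemma 1.1.** For any rule $\delta_0$ there is a procedure with $R_n(G)\to R^*(G)$ whenever $R(G,\delta_0)<\infty$. In particular, a family with finite minimax risk is solvable.

*Proof.* By (1.3), the $J_G$ extend to a locally bounded family of holomorphic functions on $S+i\mathbb R^d$. Its closure $\mathcal J$ under locally uniform convergence is compact, by Montel's theorem.

Fix a compact $E\subset S$ with $P_0(E)>0$, and let $B_1,B_2,\dots$ be the intersections of $E$ with the rational rectangles. Put

$$\Delta(J,\tilde J)=\sum_j2^{-j}\Big|\int_{B_j}(J-\tilde J)h\,dx\Big| .$$

This function is continuous on $\mathcal J^2$. If it vanishes, then $J=\tilde J$ on a set of positive Lebesgue measure, and hence everywhere. So $\Delta$ metrizes the compact space $\mathcal J$.

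Let $F_n$ be the empirical distribution. Choose $\hat J_n$ as the first member of a fixed countable dense subset of $\mathcal J$ that minimizes $\sum_j2^{-j}|\int_{B_j}Jh\,dx-F_n(B_j)|$ to within $1/n$. The expectation of $\Delta(\hat J_n,J_G)$ is at most $n^{-1/2}+n^{-1}$, for every $G$.

For $\eta>0$, the map $T_\eta J=\nabla J/\max(J,\eta)$ from $\mathcal J$ to the continuous functions on $E$ is bounded and uniformly continuous. Hölder's inequality and (1.3) give $|\nabla J_G|\le C_EJ_G^{3/4}$ on $E$. Thus

$$P_G[\,|T_\eta J_G-\psi_G|^2;E\,]\le\int_{E\cap\{J_G<\eta\}}\frac{|\nabla J_G|^2}{J_G}\,h\,dx\le C_E^2\sqrt\eta .$$

It follows that the expectation of $P_G[\,|T_\eta\hat J_n-\psi_G|^2;E\,]$ is at most $2C_E^2\sqrt\eta+o(1)$, uniformly in $G$.

A diagonal choice now gives compact sets $E_n\uparrow S$ and estimates whose excess risk on $E_n$ tends to zero uniformly in $G$. Use $\delta_0$ off $E_n$. If $R(G,\delta_0)<\infty$, the excess risk there tends to zero by (1.4) and dominated convergence. ∎

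The next lemma shows that finite Bayes risk can itself force a moment condition. The reasoning is of the constrained risk type of Brown and Low (1996).

**Lemma 1.2.** Let $E\subset\mathbb R^d$ be a bounded Borel set and let $\Omega'\subset\Omega$ be Borel. Suppose that, for all $\theta\in\Omega'$,

$$P_\theta(E)\ge c\qquad\text{and}\qquad f_\theta\le C(1+|\theta|^2)f_0\ \text{ a.e. on }E .$$

Then any rule $\delta$ with finite risk at some point has $R(\theta,\delta)\ge c|\theta|^2/8$ for all $\theta\in\Omega'$ of large norm. Consequently $\int_{\Omega'}|\theta|^2dG<\infty$ for every $G\in\mathcal G$.

*Proof.* Let $R(\omega,\delta)<\infty$. Since $f_0/f_\omega$ is bounded on $E$, we have $P_0[|\delta|^2;E]<\infty$. As $|\theta|\to\infty$ in $\Omega'$,

$$P_\theta(E\cap\{|\delta|>|\theta|/2\})\le C(1+|\theta|^2)\,P_0(E\cap\{|\delta|>|\theta|/2\})\to0 .$$

So eventually $|\delta-\theta|\ge|\theta|/2$ with probability at least $c/2$. For the last assertion take $\delta=\psi_G$. ∎

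### 1.4. A Necessary Condition.

Consider the following property.

**(N)** There are a finite set $\Theta_0\subset\Omega$ and $\varepsilon>0$ such that, for all $t,t'\in\Omega$ and all Borel sets $A$, with $M=1+|t|+|t'|$, the inequality

$$M^2\max_{\omega\in\Theta_0}P_\omega(A)\le\varepsilon \tag{1.5}$$

implies

$$\varepsilon\,|t-t'|^2\rho(t,t')\le1+M^2\max\{P_t(A^c),P_{t'}(A^c)\}. \tag{1.6}$$

In words, two distant parameters that are both very well separated from $\Theta_0$ must be distinguishable from each other. The next proof uses the two-point method of Le Cam (1973) at infinitely many pairs at once.

**Lemma 1.3.** If (N) fails, the family is strongly unsolvable.

*Proof.* Fix $0<\varepsilon<1$. For $j=1,2,\dots$ choose a triple $(t_j^0,t_j^1,A_j)$ that satisfies (1.5) and violates (1.6). At stage $j$, take $\Theta_0$ to consist of $0$ and all points chosen earlier, and use a tolerance $\varepsilon_j\le\varepsilon2^{-j}$. Violation of (1.6) forces $M_j^2>1/\varepsilon_j$, so we may arrange that $M_j$ increases.

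Put $w_j=\{|t_j^0-t_j^1|^2\rho(t_j^0,t_j^1)\}^{-1}$. Then

$$w_j\le\varepsilon_j,\qquad w_jM_j^2\,P_{t_j^i}(A_j^c)\le\varepsilon_j\quad(i=0,1).$$

Let $w_0=1-\sum_{j\ge1}w_j$ and $\tau_0=0$. For each choice of $\tau_j\in\{t_j^0,t_j^1\}$, $j\ge1$, let $G_\tau$ put mass $w_j$ at $\tau_j$.

*The Bayes risk is small.* Since $\sum P_0(A_j)<\infty$, almost surely $X$ lies in finitely many $A_j$. Let $\delta_\tau=\tau_j$ for the last such $j$, with $j=0$ if there is none.

Suppose the parameter is $\tau_i$. An index $j>i$ is selected with probability at most $\varepsilon_j/M_j^2$, at a loss of at most $4M_j^2$. An index below $i$ can be selected only on $A_i^c$, at a loss of at most $4M_i^2$. Hence, for every $\tau$,

$$R^*(G_\tau)\le4\sum_{j\ge1}\varepsilon_j+4\sum_{i\ge1}w_iM_i^2P_{\tau_i}(A_i^c)\le8\varepsilon .$$

*The risk of the procedure is infinite.* Every rule satisfies

$$R(t,\delta)+R(t',\delta)\ge\tfrac12|t-t'|^2\rho(t,t').$$

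So for each $j\ge1$, at least one of the two choices of $\tau_j$ makes $w_jR(\tau_j,\delta)\ge1/4$.

Choose the $\tau_j$ by independent fair coins. Generate the past by drawing $n$ indices from $(w_j)$, independently of the coins, and then the observations. Condition on these indices, their coins and the observations. The rule $\psi_n$ is then fixed, while all but finitely many coins remain independent and fair. Therefore $\sum_jw_jR(\tau_j,\psi_n)=\infty$ a.s.

By Fubini's theorem, almost every $\tau$ has $R(G_\tau,\psi_n)=\infty$ a.s. for all $n$. ∎

## CHAPTER 2. ONE PARAMETER OR BOUNDED SUPPORT

### 2.1. An Alternative Along Rays.

**Lemma 2.1.** Assume (N). Let the ray with unit direction $u$ lie in $\Omega$, put $Y=u\cdot X$, and suppose that

$$P_\omega(Y>y)\le C_0P_0(Y>y)\qquad(\omega\in\Theta_0,\ y\in\mathbb R). \tag{2.1}$$

Then there is $\kappa$, depending only on $\varepsilon$ and $C_0$, such that one of the following holds:

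(a) $\Lambda(ru)\le e^{\kappa+2}r^2$ for all $r\ge\kappa$;

(b) $\liminf_{r\to\infty}\{k'(r+\ell)-k'(r)\}>0$ for some $\ell>0$.

*Proof.* Put $g(r)=D(ru)-2\log r$, and let $\kappa\ge1$ be large. If $g\le\kappa$ on $[\kappa,\infty)$, then (1.2) gives (a). Otherwise there is $r_0\ge\kappa$ with $g(r_0)\ge\kappa$.

Consider any $r\ge\kappa$ with $g(r)\ge\kappa$. Put $y=k'(r)-g(r)/(2r)$ and $A=\{Y>y\}$. Markov's inequality and the convexity of $k$ give

$$P_0(A)\le e^{k(r)-ry}=r^{-2}e^{-g(r)/2},$$

$$P_{su}(A^c)\le e^{(s-r)y+k(r)-k(s)}\le e^{-g(r)/2}\qquad(s\ge2r).$$

Let $2r\le s<s'\le16r$. Then $M\le33r$ for the pair $su,s'u$, so (1.5) holds when $\kappa$ is large. Also

$$\rho(su,s'u)\ge\tfrac12\Big(\int\sqrt{f_{su}f_{s'u}}\Big)^2\ge\tfrac12e^{-(s'-s)(k'(s')-k'(s))/2},$$

by the Cauchy–Schwarz inequality and convexity. Thus (1.6) yields

$$(s'-s)^2\,e^{-(s'-s)(k'(s')-k'(s))/2}\le C\{1+r^2e^{-g(r)/2}\}, \tag{2.2}$$

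where $C$ depends only on $\varepsilon$.

Put $\Delta=D(4ru)-D(ru)$. By (1.1), $\Delta\ge2r\{k'(4r)-k'(2r)\}$. Divide $[2r,4r]$ into $\lceil\sqrt{1+\Delta}\,\rceil$ equal intervals. One of them, $[s,s']$, has $(s'-s)(k'(s')-k'(s))\le1$, and its squared length is at least $r^2/(1+\Delta)$. By (2.2),

$$1+\Delta\ge c\min\{r^2,e^{g(r)/2}\}.$$

If $\kappa$ is large enough, it follows that $g(4r)=g(r)+\Delta-2\log4\ge g(r)+6$.

The argument therefore applies in succession to all $r_j=4^jr_0$, and gives $g(r_j)\ge6j$. Since $e^3>16$, the right side of (2.2) is bounded along this sequence, say by $C_1$.

Take $\ell^2=eC_1$. For every large $s$, both $s$ and $s+\ell$ lie in some $[2r_j,16r_j]$. Then (2.2) gives $k'(s+\ell)-k'(s)\ge2/\ell$, which is (b). ∎

### 2.2. Main Results and Examples.

When $d=1$ and $\Omega$ is unbounded above, consider the conditions

**(I)** $\displaystyle\liminf_{\theta\to\infty}\int_\theta^{\theta+\ell}K''(s)\,ds>0$ for some $\ell>0$;

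**(L)** $\Lambda(\theta)=O(\theta^2)$ as $\theta\to\infty$.

The conditions at $-\infty$ are obtained by reflection. In Yu's notation, (L) at $+\infty$ says that $a>-\infty$ and $\beta(\theta)e^{-a\theta}=O(\theta^2)$.

**Theorem 2.1.** Let $d=1$. The family is solvable if, at each infinite end of $\Omega$, (I) or (L) holds. Otherwise it is strongly unsolvable.

*Proof.* For sufficiency, we find an estimate $\delta_+$ of $\theta^+=\max(\theta,0)$ that has finite integrated risk at every $G\in\mathcal G$. Reflection gives such an estimate $\delta_-$ of $\theta^-$, and Lemma 1.1 then applies to $\delta_+-\delta_-$.

If $\Omega$ is bounded above, take $\delta_+=0$. The same choice works under (L). Indeed $b(1)<\infty$ in that case, and Lemma 1.2 applies with $\Omega'=[0,\infty)$ and $E=(b(1)-1,b(1))$, because $P_\theta(E)\ge P_0(E)>0$ for $\theta\ge0$.

Under (I), continuity gives $K'(\theta+\ell)-K'(\theta)\ge c$ for all $\theta\ge0$. Define $\delta_+\ge0$ by $K'(\delta_+)=\max\{X,K'(0)\}$. For $s>\theta\ge0$,

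$$P_\theta(\delta_+\ge s)\le\exp\Big\{-\int_\theta^s(K'(s)-K'(v))\,dv\Big\}\le e^{-c(|s-\theta|-\ell)}.$$

The same bound holds for $P_\theta(\delta_+\le s)$ when $0\le s<\theta$. For $\theta<0$, $\delta_+$ is stochastically smaller than under $P_0$. So its risk for $\theta^+$ is bounded.

Conversely, suppose that the family is not strongly unsolvable and that $\Omega$ is unbounded above. Lemma 1.3 gives (N). Move the origin to the largest point of $\Theta_0\cup\{0\}$. This changes $M$ by a bounded factor, so (N) persists with another $\varepsilon$, and it affects neither (I) nor (L).

The monotone likelihood ratio now gives (2.1) with $u=1$ and $C_0=1$. Lemma 2.1 yields (L) or (I). The other end is treated by reflection. ∎

**Theorem 2.2.** Let $S$ be bounded and $d\ge1$. The family is solvable if $\Lambda(\theta)=O(|\theta|^2)$ as $|\theta|\to\infty$. Otherwise it is strongly unsolvable.

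*Proof.* Here $\Omega=\mathbb R^d$. Sufficiency follows from Lemma 1.2 with $E=S$ and Lemma 1.1 with $\delta_0=0$.

If the family is not strongly unsolvable, (N) holds. Each $f_\omega/f_0$ is bounded, so (2.1) holds with one $C_0$ for all $u$. Alternative (b) is impossible because $k'$ is bounded. Hence (a) holds with one $\kappa$ for all $u$. ∎

**Example 1 (Gamma).** Let $-X$ have the gamma distribution with known shape $\nu$ and rate $\theta>0$. Then $\Lambda(\theta)\asymp\theta^\nu$ at infinity, and (I) fails.

**Corollary 2.1.** The gamma family is solvable for $\nu\le2$ and strongly unsolvable for $\nu>2$.

**Remark.** The corollary covers Yu's scale exponential example. His Normal example satisfies (I), and his discontinuous Example 3 satisfies (L). The precision of a centered Normal sample gives a solvable family with four observations per problem, but not with five.

For $\nu>2$ the construction of Lemma 1.3 is explicit. Take $t'=2t$ and $A=\{|X|<t^{-1}\log t\}$ with $t$ large. Then $w_j\asymp(t_j^0)^{-2}$, so the resulting prior has finite moments of every order in $(0,2)$. A finite second moment always suffices, by Lemma 1.1 with $\delta_0=0$. Thus the order 2 cannot be lowered for these families, even among priors of finite Bayes risk.

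**Example 2 (Bounded carriers).**

**Corollary 2.2.** If $d\ge4$, every bounded $h$ of bounded support gives a strongly unsolvable family. The uniform carrier on a convex body gives a solvable family when $d\le2$. For $d=3$, it gives a solvable family on a ball and a strongly unsolvable one on a polytope.

*Proof.* We use $1/\Lambda(ru)=\int e^{-r(b(u)-u\cdot x)}h\,dx$. For the uniform carrier on a ball, this is of exact order $r^{-(d+1)/2}$.

For a general bounded $h$ of bounded support, let $u$ point toward a point of the support farthest from the origin. Comparison with the ball centered at the origin through that point gives $\Lambda(ru)\ge cr^{(d+1)/2}$.

For a convex body, shrink the body by the factor $1/r$ about a point maximizing $u\cdot x$. Integration over the shrunken copy gives $\Lambda(ru)\le Cr^d$ for $r\ge1$, uniformly in $u$. For a polytope, the order $r^d$ is attained in any direction that exposes a vertex. All the assertions now follow from Theorem 2.2. ∎

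## CHAPTER 3. LOG-CONCAVE CARRIERS

### 3.1. Introduction.

In this chapter $h=e^{-V}$, with $V$ convex and possibly infinite. We use facts (A.1)–(A.3) of the appendix. By (A.2), $\Omega$ is open. The use of covariance determinants of exponential tilts, and of small steps in the Fisher metric, is familiar from Klartag (2006) and Bubeck and Eldan (2019).

We begin with the rule $\nabla V$, which is defined a.e. on $S$. It is the multivariate form of Yu's $v=h^{(1)}/h$.

**Lemma 3.1.** If $\lambda_0=\inf_\Omega\lambda>0$, the rule $\nabla V$ has bounded risk.

*Proof.* Put $W_\theta=\log(\|f_\theta\|_\infty/f_\theta)$. By (A.3), $P_\theta W_\theta^2\le C$ for all $\theta\in\Omega$.

Fix $\theta\in\Omega$ and a point $x\in S$ at which $t=\nabla V(x)$ exists. The function $e^{t\cdot y}h(y)$ is largest at $y=x$. With $\tau=(\theta+t)/2$, the function $e^{\tau\cdot y}h(y)$ is therefore at most a multiple of $\sqrt{f_\theta(y)}$, which is integrable by (A.3). So $\tau\in\Omega$.

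Let $\xi(y)=(t-\theta)\cdot(y-x)/2$. Comparing $\tau$ with $t$, and then with $\theta$, gives

$$f_\tau(y)/f_\tau(x)\le\min\{e^{-\xi(y)},\,e^{\xi(y)+W_\theta(x)}\}.$$

Hence $|\xi(y)|\le W_\tau(y)+W_\theta(x)$, and

$$\tfrac14\lambda_0|\nabla V(x)-\theta|^2\le\operatorname{Var}_\tau\xi\le2C+2W_\theta(x)^2 .$$

Integrate with respect to $P_\theta$. ∎

### 3.2. Some Consequences of (N).

**Lemma 3.2.** Assume (N). There is $a>0$ such that, with

$$\gamma(t)=P_t(Z_t\le a\log|t|),$$

the following hold for all $t\in\Omega$ of sufficiently large norm.

(i) If $\gamma(t)\le|t|^{-1/2}$, then $1/\lambda(t)\le C\{1+|t|^{2.01}\gamma(t)\}$.

(ii) If $D(t)\ge2a\log|t|$, then either $\lambda(t)\ge c$ or $\sigma(t)\ge D(t)/\log^2|t|$. In both cases

$$\sigma^2(t)\ge\min\{c|t|^2,\ D(t)^2/\log^4|t|\}. \tag{3.1}$$

*Proof.* Since $\Omega$ is open, there is $p>1$ with $f_\omega/f_0\in L_p(P_0)$ for all $\omega\in\Theta_0$. Take $a=3p/(p-1)$ and $A=\{Z_t>a\log|t|\}$. Then $P_0(A)\le|t|^{-a}$, and Hölder's inequality gives $P_\omega(A)\le C|t|^{-3}$.

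Let $v$ be a unit eigenvector for $\lambda(t)$. Put

$$\ell=\min\{\lambda(t)^{-1/2}/800,\ |t|\},\qquad t'=t+\ell v,\qquad \xi=\ell v\cdot(X-P_tX).$$

By (A.2), $P_te^{400|\xi|}\le C$. So $t'\in\Omega$, and

$$ce^{-|\xi|}\le f_{t'}/f_t=e^\xi/P_te^\xi\le e^\xi .$$

It follows that $\rho(t,t')\ge c$ and, by Hölder's inequality, that $P_{t'}(A^c)\le C\gamma(t)^{399/400}$.

Considering separately $\gamma\ge|t|^{-4}$ and $\gamma<|t|^{-4}$, we see that $\gamma^{399/400}\le|t|^{0.01}\gamma+|t|^{-2}$. Since $M\le4|t|$, (N) gives

$$\ell^2\le C\{1+|t|^{2.01}\gamma(t)\}.$$

Under the hypothesis of (i), this excludes $\ell=|t|$ for large $|t|$, and (i) follows.

For (ii), suppose $\sigma(t)<D(t)/\log^2|t|$. Then (A.2) gives $\gamma(t)\le\exp(1-\frac12\log^2|t|)$, and (i) gives $\lambda(t)\ge c$. Finally, $\sigma^2(t)\ge\lambda(t)|t|^2$. ∎

**Lemma 3.3.** Assume (N), and let $u$ be a unit vector with $b(u)=\infty$. There are a neighborhood $U$ of $u$ in the unit sphere and a number $r_1$ such that $\lambda(ru')\ge c$ whenever $u'\in U$, $r\ge r_1$ and $ru'\in\Omega$.

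*Proof.* Suppose first that the ray leaves $\Omega$. By continuity of the gauge function of $\Omega$, nearby rays leave it within a bounded distance, and the assertion is vacuous.

Otherwise the integral in (1.2) diverges, so $D(r_0u)>\sqrt{r_0}$ for arbitrarily large $r_0$. Fix a large such $r_0$. The same inequality holds for all $u'$ in a neighborhood $U$ of $u$.

If $D(ru')=\sqrt r$ at some $r\ge r_0$, then (1.1) and (3.1) show that $D(ru')$ has a larger derivative there than $\sqrt r$. Hence $D(ru')>\sqrt r$ on the rest of the ray within $\Omega$.

For $t=ru'$ with $r\ge2r_0$, (1.1) gives $K(t)/2-K(t/2)\ge D(t/2)/2$. Therefore

$$\gamma(t)\le r^{a/2}P_te^{-Z_t/2}=r^{a/2}e^{K(t/2)-K(t)/2}\le r^{a/2}e^{-\sqrt{r/8}} .$$

Apply Lemma 3.2(i). ∎

### 3.3. Unbounded Support with a Boundary.

The scale exponential shows that a solvable family can be supported by a half-line. In higher dimensions, a direction in which the support is bounded can be turned continuously into one in which it is not. We follow a level curve of $D$ during this turn. Its distance from the origin must fall by a large amount, and (N) will not allow so large a fall.

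**Proposition 3.1.** If $d\ge2$ and $S$ is neither bounded nor all of $\mathbb R^d$, then (N) fails.

*Proof.* Assume (N). Choose linearly independent unit vectors $u_0,u_1$ with $b(u_0)<\infty$ and $b(u_1)=\infty$. This is possible because $S$ lies in a half-space and contains a half-line. Translate $X$ so that $u_0\cdot X\le0$. The translation leaves $Z_\theta$ and $\lambda$ unchanged.

Identify $t=(t_1,t_2)$ with the parameter $t_1u_0+t_2(u_1-u_0)$; their norms are comparable. The statistic

$$Y=(u_0\cdot X,\ (u_1-u_0)\cdot X)$$

has a log-concave density $p_t=e^{Z_t}p_0$ in the plane. Its mean $m(t)$ and covariance $H(t)$ are the gradient and Hessian of $K$ in these coordinates. We have $m_1\le0$ and $w^{\mathsf T}H(t)w\ge c\lambda(t)|w|^2$. We shall also use

$$P_t|Y|\le C\{1+D(t)\},\qquad \sigma(t)\le C\{1+D(t)\}. \tag{3.2}$$

The first bound follows from the entropy inequality $cP_t|Y|\le D(t)+\log P_0e^{c|Y|}$. For the second, $P_t(Z_t\le-y)\le e^{-y}$ gives $P_t|Z_t|\le D(t)+2$. On the other hand, $Z_t$ has density at most $C/\sigma(t)$ by (A.1), so $P_t|Z_t|\ge c\sigma(t)$.

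*Step 1. Level curves.* Along every ray, $D$ increases strictly from $0$ to $\infty$. If the ray leaves the open set $\Omega$, this follows from (1.1), since $K\to\infty$ at the exit. If it does not, it follows from (1.2), since hyperplanes are null and so $\Lambda$ is unbounded on the ray.

For $y>0$ and $0\le z\le1$, let $r_y(z)$ be the solution of $D(r(1,z))=y$. It is smooth in $z$ by the implicit function theorem. With $r=r_y(z)$ and $t=r(1,z)$, define

$$\Phi_y(z)=m_1(t)+zm_2(t)=\frac{K(t)+y}{r}=\min_{s>0}\frac{K(s(1,z))+y}{s}. \tag{3.3}$$

The equalities follow from (1.1).

Primes will denote derivatives in $z$. Differentiating $t\cdot m-K(t)=y$ gives $t\cdot m'=0$. Hence

$$\Phi_y'=m_2,\qquad m'=Ht'=\Phi_y''\,(-z,1),\qquad t'=r'(1,z)+(0,r).$$

So $t$ and $t'$ are $H$-orthogonal, with squared $H$-lengths $\sigma^2(t)$ and $r\Phi_y''$. Their determinant is $r^2$. Consequently $\Phi_y''>0$, and

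$$\det H(t)=\frac{\sigma^2(t)\,\Phi_y''}{r^3},\qquad (r')^2\le\frac{Cr\,\Phi_y''}{\lambda(t)}. \tag{3.4}$$

*Step 2. Choice of an arc.* Let $T$ be large, and put $Q=T^{3/2}$ and $q=T^{0.01}$. From now on, constants depend on neither $T$ nor $z$.

Since $b(u_0)<\infty$, we have $D(ru_0)/r=k'-k/r\to0$, and so $r_Q(0)>2T$. By Lemma 3.3 and (1.1), either the ray through $u_1$ leaves $\Omega$, or $D(ru_1)\ge cr^2$ for large $r$. In both cases $r_Q(1)<T$.

There is thus an interval $\mathcal I\subset[0,1]$ on which $T\le r_Q\le2T$, and for which

$$\int_{\mathcal I}|r_Q'|\,dz\ge T. \tag{3.5}$$

*Step 3. The two levels are close.* Fix $z\in\mathcal I$. On the part of its ray where $T/2\le r\le2T$ and $D\ge q$, (1.1) and (3.1) give

$$\frac{d\log r}{dD}=\frac1{\sigma^2}\le\frac C{T^2}+\frac{C\log^4T}{D^2}.$$

Integrating over levels between $q$ and $Q$,

$$\log\frac{r_Q}{\max(r_q,T/2)}\le C\{T^{-1/2}+T^{-0.01}\log^4T\}.$$

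So $r_q>T/2$ for large $T$, and the ratio $\alpha=r_q/r_Q<1$ satisfies

$$(1-\alpha)\log T\le1. \tag{3.6}$$

*Step 4. A bound on the speed.* Let $t=r_Q(z)(1,z)$ with $z\in\mathcal I$, and write $N(t)=\|p_t\|_\infty$. We have

$$p_{\alpha t}\cdot P_te^{-(1-\alpha)Z_t}=p_t^\alpha\,p_0^{1-\alpha}.$$

Take suprema, and use Markov's inequality with (3.6). This gives

$$\gamma(t)\le CP_te^{-(1-\alpha)Z_t}\le C\,\frac{N(t)^\alpha}{N(\alpha t)}=C\Big(\frac{N(t)}{N(\alpha t)}\Big)^\alpha N(\alpha t)^{\alpha-1}.$$

By (3.2), at least half the mass of $p_{\alpha t}$ lies in a disc of radius $Cq$. So $N(\alpha t)\ge cq^{-2}$, and the last factor is bounded, by (3.6). The same inequality (3.6) gives $x^\alpha\le C(x+T^{-3})$ for all $x\ge0$. By (A.1), (3.4) and (3.2), it follows that

$$\gamma(t)\le CT^{-3}+C\Big(\frac{\det H(\alpha t)}{\det H(t)}\Big)^{1/2}\le CT^{-3}+\frac{Cq}{\sigma(t)}\Big(\frac{\Phi_q''}{\Phi_Q''}\Big)^{1/2}. \tag{3.7}$$

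By Lemma 3.2(ii), either $\lambda(t)\ge c$ or $\sigma(t)\ge cQ/\log^2T$. In the second case, the density bound for $Z_t$ gives

$$\gamma(t)\le P_t(Z_t\le-\log T)+\frac{C\log T}{\sigma(t)}\le\frac CT,$$

so Lemma 3.2(i) applies, and we may substitute (3.7) in it. In either case

$$1/\lambda(t)\le C\{1+T^{0.54}(\Phi_q''/\Phi_Q'')^{1/2}\}.$$

The second part of (3.4) now gives

$$|r_Q'|\le CT^{0.5}(\Phi_Q'')^{1/2}+CT^{0.77}(\Phi_Q''\,\Phi_q'')^{1/4}\qquad\text{on }\mathcal I. \tag{3.8}$$

*Step 5. Integration.* By (3.2), $|\Phi_y|+|\Phi_y'|\le C(1+y)$. In particular $\int_{\mathcal I}\Phi_q''\,dz\le Cq$, so

$$\int_{\mathcal I}(\Phi_q'')^{1/2}dz\le CT^{0.02}. \tag{3.9}$$

On $\mathcal I$, the minimum formula in (3.3) gives $\Phi_Q\le\Phi_q+Q/r_q\le CT^{1/2}$. Also $K(t)\ge t\cdot m(0)$, so $\Phi_Q\ge Q/(2T)-C\ge1$. Since $m_1\le0$ and $0\le z\le1$, this implies $\Phi_Q'=m_2\ge1$. Thus $1\le\Phi_Q'\le CQ$ on $\mathcal I$, and

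$$\int_{\mathcal I}(\Phi_Q'')^{1/2}dz\le\Big(\int_{\mathcal I}\Phi_Q'\,dz\Big)^{1/2}\Big(\int_{\mathcal I}\frac{\Phi_Q''}{\Phi_Q'}\,dz\Big)^{1/2}\le C(T^{1/2}\log T)^{1/2}\le CT^{0.26}. \tag{3.10}$$

Integrate (3.8), using (3.9), (3.10) and the Cauchy–Schwarz inequality:

$$\int_{\mathcal I}|r_Q'|\,dz\le CT^{0.76}+CT^{0.91}.$$

This contradicts (3.5) for large $T$. ∎

### 3.4. Main Result and Examples.

**Theorem 3.1.** Let $d\ge2$, and let $h$ be log-concave with unbounded support. The following are equivalent:

(a) $\inf_{\theta\in\Omega}\lambda(\theta)>0$;

(b) the rule $-\nabla\log h$ has bounded risk;

(c) the component minimax risk is finite;

(d) the family is solvable.

These conditions imply $S=\mathbb R^d$. If they fail, the family is strongly unsolvable.

*Proof.* Lemma 3.1 shows that (a) implies (b), and (b) plainly implies (c). Lemma 1.1 shows that (c) implies (d). By Lemma 1.3, it remains to derive (a) and $S=\mathbb R^d$ from (N).

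Under (N), Proposition 3.1 gives $S=\mathbb R^d$. Lemma 3.3 then applies in every direction. By compactness of the sphere, there is $r_2>0$ such that $\lambda\ge c$ on $\Omega\cap\{|t|\ge r_2\}$.

Now let $t\in\Omega$ satisfy $|t|<r_2$ and $\lambda(t)\le(4r_2)^{-2}$, and let $v$ be a corresponding unit eigenvector. Put $t'=t+2r_2v$ and $\zeta=v\cdot(X-P_tX)$. By (A.2), $t'\in\Omega$, and

$$\lambda(t')\le P_{t'}\zeta^2\le P_t[\zeta^2e^{2r_2\zeta}]\le C\lambda(t).$$

Since $|t'|\ge r_2$, this bounds $\lambda(t)$ below, and (a) follows. ∎

Theorems 2.1, 2.2 and 3.1 together classify all log-concave carriers.

**Corollary 3.1.** For $d\ge4$, a family with log-concave carrier is solvable if and only if its minimax risk is finite. For each $d\le3$, there is a solvable family with log-concave carrier and infinite minimax risk.

*Proof.* For unbounded support, the first assertion is Theorem 3.1. For bounded support, $h$ is bounded by (A.1), so the family is unsolvable by Corollary 2.2. Its minimax risk is then infinite by Lemma 1.1.

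For $d\le3$, take the uniform carrier on a ball. It is solvable by Corollary 2.2, and its minimax risk is infinite by Lemma 1.2. ∎

**Example 3 (Cones).** Two or more independent scale exponentials with separate rates form a strongly unsolvable family, although each coordinate alone is solvable. The $p\times p$ Wishart family, with $p\ge2$ and at least $p+1$ degrees of freedom, is also strongly unsolvable for its natural parameter. In both cases the carrier is log-concave and the support is a proper cone.

**Example 4 (Full support).** Let $d\ge2$ and $V=(1+|x|^2)^{\nu/2}$ with $\nu\ge1$. Integration by parts gives $R(\theta,\nabla V)=P_\theta\operatorname{tr}\nabla^2V$. This is bounded for $\nu\le2$. For $\nu>2$ it is unbounded, because the trace tends to infinity with $|x|$, and $P_\theta$ leaves every compact set as $|\theta|\to\infty$, by (1.3). So the family is solvable exactly when $\nu\le2$. The Normal family is the borderline case.

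**Remark.** Log-concavity cannot be dropped from Theorem 3.1 or from the first part of Corollary 3.1. For any $d\ge2$, take

$$h(x)=1_{(0,1)}(x_1)\prod_{i=2}^d\frac{e^{-|x_i|}}{1+x_i^2},\qquad \Omega=\mathbb R\times[-1,1]^{d-1}.$$

Lemma 1.2 applies with $E=(0,1)^d$ and $\Omega'=\Omega$. This family is therefore solvable, although it has unbounded support and infinite minimax risk.

## APPENDIX. SOME FACTS ON LOG-CONCAVE DENSITIES

Let $Y$ have a log-concave density $p$ on $\mathbb R^j$. Every image of $Y$ under a surjective affine map again has a log-concave density. There are constants depending only on $j$ such that

$$c_j\le\|p\|_\infty\,(\det\operatorname{Cov}Y)^{1/2}\le C_j. \tag{A.1}$$

For $j=1$ and $y\ge0$,

$$P\{|Y-PY|>y\,(\operatorname{Var}Y)^{1/2}\}\le e^{1-y}. \tag{A.2}$$

These three facts can be found in Lovász and Vempala (2007, §5).

We also use the standard bound

$$P\big(\|p\|_\infty/p(Y)\big)^{1/2}=\|p\|_\infty^{1/2}\int\sqrt p\,dy\le2^j. \tag{A.3}$$

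To obtain it, integrate $\sqrt{p(y)p(y_0)}\le p((y+y_0)/2)$ in $y$ and take the supremum over $y_0$.
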